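# Sequential consistency and the passage from probability to vacuous belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang determined the certainty equivalents that obey the law of iterated expectation under vacuous belief. This paper asks whether an agent who obeys that law can pass from probability to vacuous belief by degrees, when she may choose which beliefs to use on the way. Her evaluation is assumed to be unanimous, monotone, independent of labels, consistent for every finite partition, equal to Giang's rule under vacuous belief, and continuous at certainty and at vacuous belief. If she conditions by Bayes' rule, every set of atomless probabilities that she can hold is of one of two kinds. Either its members disagree about odds by at most a factor fixed by the agent, and she maximizes expected utility, or every possible event has upper probability above a fixed threshold, and she acts as if completely ignorant. No continuous path joins the two kinds. Under Dempster's rule a continuous path is constructed.

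## 1 INTRODUCTION

Probability and complete ignorance are the two states of knowledge for which decision theory has its clearest prescriptions. Most real situations lie between them. A common way to describe those situations is by a set of probability measures, which is a single point when the evidence is ample and grows to the whole simplex as the evidence is withdrawn.

The designer of an artificial agent also wants to evaluate a decision tree by folding it back. Giang [7] called this property *sequential consistency* and found what it implies under vacuous belief. An act must be valued at the median of its worst outcome, its best outcome and a constant $a$. He suggested that the evaluation should also be continuous in the belief, so that this rule is the limit of the agent's behavior as her information vanishes.

This raises a question. Expected utility is sequentially consistent at one end of the scale and the median rule is so at the other. Can a sequentially consistent agent get from one end to the other? The failure of a particular decision model, or of all models on one large class of beliefs, does not settle the matter. The designer may pick any class that is closed under restriction and conditioning, and any evaluation on it.

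In this paper I show that the answer depends on the conditioning rule. The agent evaluates only finite problems, and her evaluation satisfies the seven properties of section 3. Her beliefs come from sets of atomless measures, so that a description of the world can always be refined by a further variable.

Under Bayes' rule the answer is no. The main result, theorem 3, attaches to each agent an integer $t$. For every set of atomless measures that she holds, one of two things happens. Either its members disagree about odds by a factor of at most $9t^8$ and she maximizes expected utility, or every possible event has upper probability above $1/t$ and she uses the median rule. The theorem leads to a necessary and sufficient condition for a set to be held by some agent. For example, no agent can hold a set of two different normal distributions.

Under Dempster's rule the answer is yes (theorem 4). The two rules both keep vacuous belief vacuous, so Giang's theorem cannot separate them. They are separated by what happens near vacuous belief.

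## 2 REPRESENTATION OF PARTIAL IGNORANCE

A *credal set* $\Delta$ is a nonempty closed convex set of probabilities on a finite frame. States of upper probability zero are removed from the frame. The *vacuous* credal set is the whole simplex.

The *restriction* $\Delta^{\mathcal H}$ to a partition $\mathcal H$ consists of the restrictions of the members of $\Delta$. The *conditional* $\Delta_A$ is the closure of $\{P(\cdot\mid A): P\in\Delta,\ P(A)>0\}$. I call this *Bayes' rule*. It is Walley's regular extension [18].

Now let $M$ be a nonempty set of atomless, countably additive probabilities on a measurable space $\Omega$. No closedness, symmetry or dominating measure is assumed. An event is *null* if every member of $M$ gives it probability zero, and events that differ by a null event are identified. For non-null $W$ put

$$\overline P(A\mid W)=\sup\{P(A\mid W):P\in M,\ P(W)>0\},\qquad \overline P(A)=\overline P(A\mid\Omega).$$

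**Definition 1** *Let $\mathcal H$ be a finite partition of a non-null event $W$ into non-null events. The* view *$M[W,\mathcal H]$ is the closed convex hull of the vectors $(P(C\mid W))_{C\in\mathcal H}$, where $P\in M$ and $P(W)>0$.*

Restrictions and conditionals of views are the corresponding views. This is because conditioning commutes with taking convex hulls and is continuous wherever the conditioning event has positive probability.

**Definition 2** *The* spread *$\kappa(M)$ is the least $K\in[1,\infty)$ such that*

$$P(A)\,P'(B)\le K\,P'(A)\,P(B)\tag{1}$$

*for all $P,P'\in M$ and all events $A,B$. It is $\infty$ if there is no such $K$.*

It suffices to check (1) for disjoint events, as one sees by expanding both sides over the partition generated by $A$ and $B$. Replacing $M$ by its convex hull changes neither the views, the upper probabilities nor the spread. So $M$ is taken to be convex in all proofs.

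I use Lyapunov's theorem [14] in the following form. Given finitely many atomless measures, an event $B$ and $\theta\in[0,1]$, some subevent of $B$ has the fraction $\theta$ of the mass of $B$ under each of them. In particular, $B$ can be cut into $N$ parts that are equal under each of them.

**Definition 3** *For disjoint events write $A\parallel_s B$ if there are $P,P'\in M$ with $P(A)>sP(B)$ and $P'(B)>sP'(A)$.*

*A sequence of disjoint events $D_i\subseteq W$ is* persistent in $W$ *if $\inf_i\overline P(D_i\mid W)>0$. A non-null event $W$ is* rough *if some sequence is persistent in $W$.*

For large $s$, the relation $A\parallel_s B$ says that the view on $\{A,B\}$ is nearly vacuous.

**Lemma 1** *If a non-null event $W$ is not rough, then for every $\delta>0$ it has a finite partition into events $C$ with $\overline P(C\mid W)\le\delta$.*

**Proof:** Call $D\subseteq W$ big if it has no such partition. If $D$ is big, some $R\in M$ has $R(D\mid W)>\delta$. Cut $D$ into two $R$-equal halves. One half is big, and the other has upper probability above $\delta/2$ given $W$. If $W$ were big, repeating this on the big half would produce a persistent sequence. ∎

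## 3 DECISION NEAR IGNORANCE

An *act* takes finitely many values in $[0,1]$. The act $xAy$ gives $x$ on $A$ and $y$ elsewhere. A *ce operator* assigns a certainty equivalent $\mathcal E(\Delta,f)\in[0,1]$ to each credal set $\Delta$ in some class and each act $f$ on its frame. It is *sequentially consistent* if, for every partition $\mathcal H$,

$$\mathcal E(\Delta,f)=\mathcal E\big(\Delta^{\mathcal H},\ C\mapsto\mathcal E(\Delta_C,f|_C)\big).\tag{2}$$

My starting point is the following result. The rule in it also appears in the work of Nehring and Puppe [15].

**Theorem 1 (Giang [7])** *Suppose a ce operator for vacuous belief gives each constant act its own value, depends only on the least and greatest outcomes, and is monotone and continuous in each of them. It is sequentially consistent iff there is $a\in[0,1]$ such that*

$$\mathcal E(\Delta,f)=\operatorname{med}(\min f,\ a,\ \max f).\tag{3}$$

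Put $\gamma(x,y)=\operatorname{med}(x,a,y)$. A credal set on two states is an interval $I$ of probabilities for the first state. Write $b_I(x,y)$ for the value of the act that gives $x$ in the first state and $y$ in the second. I require the following properties.

**Symmetry** Relabeling the states in both $\Delta$ and $f$ does not change $\mathcal E(\Delta,f)$.

**Unanimity** $\mathcal E(\Delta,x)=x$ for a constant act $x$.

**Monotonicity** If $f\ge g$ then $\mathcal E(\Delta,f)\ge\mathcal E(\Delta,g)$.

**Sequential consistency** Eq. 2 holds.

**Ignorance** There is $a\in[0,1]$ such that eq. 3 holds for all vacuous $\Delta$.

**Continuity at certainty** If $\max I_n\to0$ then $b_{I_n}(x,y)\to y$.

**Continuity at ignorance** If $I_n\to[0,1]$ then $b_{I_n}(x,y)\to\gamma(x,y)$.

The last two properties concern only sequences in the domain of $\mathcal E$. They keep Giang's "continuity on plausibility" only on two-state frames and only at the two extremes.

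**Definition 4** *An* agent *is a class $\mathcal C$ of credal sets together with a ce operator on $\mathcal C$ that has these seven properties. The class contains the vacuous sets and is closed under relabeling, restriction and Bayes' rule. The agent* holds *$M$ if all views of $M$ are in $\mathcal C$.*

Suppose the agent holds $M$. For an act $f$ on $\Omega$ and a non-null $W$, put $v_W(f)=\mathcal E(M[W,\mathcal H],f)$, where $f$ is constant on the cells of $\mathcal H$. By Unanimity and eq. 2 the choice of $\mathcal H$ does not matter. Minima and maxima of $f$ always ignore null events.

**Lemma 2** *For every $\varepsilon>0$ there is an integer $t(\varepsilon)\ge2$, depending only on the agent, such that the following hold for every $M$ that she holds.*

*(i) For non-null $B\subseteq W$, replacing $f$ on $B$ by the constant $v_B(f)$ does not change $v_W(f)$. For any finite partition of $W$ into non-null cells $C$, the value $v_W(f)$ lies between the least and the greatest $v_C(f)$.*

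*(ii) If $A\subseteq W$ and $\overline P(A\mid W)\le1/t(\varepsilon)$, then $|v_W(f)-v_{W\setminus A}(f)|\le\varepsilon$.*

*(iii) If $A\parallel_{t(\varepsilon)}B$, then $|v_{A\cup B}(xAy)-\gamma(x,y)|\le\varepsilon$.*

**Proof:** Part (i) follows from eq. 2, Unanimity and Monotonicity. The functions $b_I$ are monotone, and the two limit functions $y$ and $\gamma(x,y)$ are Lipschitz. Convergence on finite grids therefore makes both limits uniform in $(x,y)$.

For (ii), the case of null $A$ is trivial. Otherwise $v_W(f)=b_I(v_A(f),v_{W\setminus A}(f))$ with $\max I=\overline P(A\mid W)$. For (iii), if $A\parallel_sB$ then the interval of $A$ given $A\cup B$ contains $[\frac1{1+s},\frac s{1+s}]$. ∎

I refer to the first statement of (i) as *substitution*.

## 4 DYNAMIC CONSISTENCY UNDER BAYES' RULE

Fix an agent and a set $M$ that she holds, and put

$$t=t(1/10),\qquad K=9t^8 .$$

Replacing $\mathcal E(\Delta,f)$ by $1-\mathcal E(\Delta,1-f)$ replaces $a$ by $1-a$ and leaves $t(\varepsilon)$ valid. So I assume $a\ge1/2$ in the proofs.

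I first show that one rough event forces the median rule everywhere.

**Lemma 3** *If $W$ is rough, then $v_W(f)=\operatorname{med}(\min_Wf,\,a,\,\max_Wf)$ for every act $f$.*

**Proof:** Let $\varepsilon>0$ and $s=t(\varepsilon)$.

*Step 1. If $\gamma(m,x)=m$ and $A\subseteq W$ contains a sequence persistent in $W$, then $v_W(mAx)=m$.*

Let the sequence be $(D_i)$, with $\overline P(D_i\mid W)>\delta>0$, and take an integer $N\ge s/\delta$. We may assume that $B=W\setminus A$ is non-null. Choose $P\in M$ with $P(B)>0$. Since $P(D_i)\to0$, we can renumber so that $sP(D_i)<P(B)/N$ for $i\le N$.

Choose $R_i\in M$ with $R_i(D_i)>\delta R_i(W)$. Cut $B$ into parts $B_1,\dots,B_N$ that are equal under $P,R_1,\dots,R_N$. Then

$$P(B_i)>sP(D_i),\qquad R_i(D_i)>\delta NR_i(B_i)\ge sR_i(B_i),$$

so $D_i\parallel_sB_i$. By lemma 2(iii), the act has value within $\varepsilon$ of $m$ on each cell $D_i\cup B_i$. It equals $m$ on the rest of $W$. By lemma 2(i), $|v_W(mAx)-m|\le\varepsilon$, and $\varepsilon$ is arbitrary.

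*Step 2. If $\gamma(m,x)=m$, then $v_W(mGx)=m$ for every non-null $G\subseteq W$.*

The case $x=m$ is trivial. I treat $x<m$, which implies $m\le a$. The case $x>m$ is the mirror image.

Take a sequence $(D_i)$ persistent in $W$, with $\delta$ and $N$ as before, and take $P\in M$ with $P(G)>0$. For large $n$, the tail $D=\bigcup_{i\ge n}D_i$ satisfies $P(G\setminus D)>NsP(D)$. Choose $R\in M$ with $R(D)>\delta R(W)$. Let $G'$ be a subevent of $G\setminus D$ that has the fraction $1/N$ of its mass under both $P$ and $R$.

Then $G'\parallel_sD$. Hence $m'=v_{G'\cup D}(mG'x)$ lies in $[x,m]$ and is at least $m-\varepsilon$. Since $x\le m'\le a$, we have $\gamma(m',x)=m'$. By Monotonicity, substitution and step 1,

$$m\ \ge\ v_W(mGx)\ \ge\ v_W(mG'x)=v_W\big(m'(G'\cup D)x\big)=m'\ \ge\ m-\varepsilon .$$

Again $\varepsilon$ is arbitrary.

*Step 3.* Let $x=\min_Wf$, $y=\max_Wf$ and $m=\operatorname{med}(x,a,y)$. Then $\gamma(m,x)=\gamma(m,y)=m$. On $W$ the act $f$ lies between $m\{f=y\}x$ and $m\{f=x\}y$. Both have value $m$ by step 2. ∎

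**Lemma 4** *If some event is rough, then $\overline P(A)>1/t$ for every non-null $A$, and every non-null event is rough.*

**Proof:** Let $W$ be rough and fix $P\in M$ with $P(W)>0$. Let $G$ be disjoint from $W$, with $tP(G)<P(W)$. I claim that $W^+=W\cup G$ is rough.

Suppose first that $P'(G)\le tP'(W)$ for all $P'\in M$. Then $\overline P(A\mid W^+)\ge\overline P(A\mid W)/(1+t)$ for $A\subseteq W$. A sequence persistent in $W$ is therefore persistent in $W^+$.

Otherwise $W\parallel_tG$. For non-null $A\subseteq W$, lemma 3 gives $v_W(aA0)=a$. By substitution and lemma 2(iii),

$$v_{W^+}(aA0)=v_{W^+}(aW0)\ge a-\tfrac1{10}>\tfrac1{10}.$$

By lemma 2(ii), $\overline P(A\mid W^+)>1/t$. So again a sequence persistent in $W$ is persistent in $W^+$.

Cut $\Omega\setminus W$ into finitely many events of $P$-measure below $P(W)/t$ and add them one at a time. It follows that $\Omega$ is rough. Hence $v_\Omega(aA0)=a>1/10$ for every non-null $A$, and lemma 2(ii) gives $\overline P(A)>1/t$.

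Finally, any non-null $W'$ contains infinitely many disjoint non-null events, and $\overline P(A\mid W')\ge\overline P(A)$ for $A\subseteq W'$. So $W'$ is rough. ∎

The next lemma is the central step. If the spread is large, one bet can be folded back in two ways. One way shows that it is nearly worthless. The other passes only through nearly vacuous views and shows that it is worth nearly $a$.

**Lemma 5** *If no event is rough, then $\kappa(M)\le K$.*

**Proof:** Suppose there are disjoint $X,Y$ and $P,P'\in M$ with $P(X)P'(Y)>KP'(X)P(Y)$. Mixing a little of each measure into the other, we may assume that all four probabilities are positive. Shrinking $X$ or $Y$ by the same fraction under both measures, we may also assume that

$$\frac{P(X)}{P(Y)}=\frac{P'(Y)}{P'(X)}=k>3t^4 .$$

Put $N=2t^3+1$, so that $k>Nt$. Cut $X$ into parts $X_1,\dots,X_N$ that are equal under $P$ and $P'$. Put $\varepsilon=1/10$ and $m=a-\varepsilon$.

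*Step 1. For some $i$, $v_X(mX_i0)\le\varepsilon$.*

If $\overline P(X_i\mid X)\le1/t$ for some $i$, this follows from lemma 2(ii). So assume $\overline P(X_i\mid X)>1/t$ for all $i$.

By lemma 1, $X_1$ is a finite union of events $C$ with $\overline P(C\mid X)\le1/(2t^2)$. Adding them one at a time and using subadditivity, we find $A\subseteq X_1$ with

$$\frac1{2t^2}<\overline P(A\mid X)\le\frac1{t^2}.$$

Choose $R\in M$ with $R(A\mid X)>1/(2t^2)$. Some $i\ne1$ has $R(X_i\mid X)\le1/(N-1)=1/(2t^3)$, so $R(A)>tR(X_i)$. Choose $S\in M$ with $S(X_i\mid X)>1/t$. Then $S(X_i)>tS(A)$.

Thus $A\parallel_tX_i$, and $m'=v_{A\cup X_i}(aA0)\ge m$. By lemma 2(ii), substitution and Monotonicity,

$$\varepsilon\ \ge\ v_X(aA0)=v_X\big(m'(A\cup X_i)0\big)\ \ge\ v_X(mX_i0).$$

*Step 2.* Take this $i$, and let $f=mX_i0$ and $W=X\cup Y$. Folding back along $\{X,Y\}$ gives $v_W(f)\le\varepsilon$.

Now fold back along $\{X_i\cup Y,\,Z\}$, where $Z=X\setminus X_i$. We have

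$$\frac{P(X_i)}{P(Y)}=\frac kN>t,\qquad \frac{P'(Y)}{P'(X_i)}=kN>t .$$

So $X_i\parallel_tY$, and $m''=v_{X_i\cup Y}(f)$ lies in $[m-\varepsilon,m]$. We also have

$$\frac{P'(X_i\cup Y)}{P'(Z)}\ge k>t,\qquad \frac{P(Z)}{P(X_i\cup Y)}=\frac{1-1/N}{1/N+1/k}>\frac{N-1}2>t .$$

So $(X_i\cup Y)\parallel_tZ$. Since $\gamma(m'',0)=m''$,

$$v_W(f)=v_W\big(m''(X_i\cup Y)0\big)\ \ge\ m''-\varepsilon\ \ge\ a-3\varepsilon\ >\ \varepsilon .$$

This contradicts the first evaluation. ∎

Now I determine the agent's behavior when the spread is bounded.

**Theorem 2** *Suppose $\kappa(M)\le K$, and fix $P\in M$. There are a probability $Q$ with $K^{-2}P\le Q\le K^2P$ and a continuous increasing bijection $u$ of $[0,1]$ such that, for all non-null $W$ and all acts $f$,*

$$v_W(f)=u^{-1}\big(\mathbb E_Q[u(f)\mid W]\big).\tag{4}$$

Under this hypothesis all members of $M$ have the same null events, and $\overline P(A\mid W)\le KP(A\mid W)$. Lemma 2(ii) therefore gives

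$$|v_W(f)-v_{W'}(f)|\to0\quad\text{as } P(W'\mid W)\to1,\ \ W'\subseteq W,\tag{5}$$

uniformly in $f$, $W$ and $W'$.

Call disjoint non-null events $A,B$ *exchangeable* if $v_{A\cup B}(xAy)=v_{A\cup B}(yAx)$ for all $x,y$. By substitution, if an act is constant on each of two exchangeable events, then swapping the two outcomes does not change $v_W$ for any $W\supseteq A\cup B$. The idea of obtaining a probability from exchangeable events is due to Chew and Sagi [3].

**Lemma 6** *Under the hypothesis of theorem 2, there is a probability $Q$ with $K^{-2}P\le Q\le K^2P$ such that any two disjoint events of equal positive $Q$-probability are exchangeable.*

**Proof:** (lemma) For disjoint non-null events put $\rho(A,B)=\sup_{P'\in M}P'(A)/P'(B)$. Then

$$\frac{P(A)}{P(B)}\le\rho(A,B)\le K\frac{P(A)}{P(B)} .$$

If $\rho(A,B)=\rho(B,A)$, the view on $\{A,B\}$ is symmetric, so $A$ and $B$ are exchangeable by Symmetry.

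Let $R$ and $C$ be disjoint events with $P(R)=h>0$ and $P(C)\ge Kh$. Take an increasing family $C_s\subseteq C$ with $P(C_s)=s$. For $s<s'$ and $P'\in M$,

$$1\le P'(C_{s'})/P'(C_s)\le1+K(s'-s)/s .$$

So $\rho(C_s,R)-\rho(R,C_s)$ is continuous in $s$. It is at most $0$ at $s=h/K$ and at least $0$ at $s=Kh$. Hence $C$ contains an event that is exchangeable with $R$ and has $P$-measure in $[h/K,Kh]$.

Let $\mathcal H$ be a partition of $\Omega$ into $n$ non-null cells. Put $h=2^{-n}$ and choose $R$ with $P(R)=h$. From the part of each cell outside $R$, remove such events one after another until less than $Kh$ remains. Call the removed events *pieces*. The part of $\Omega$ not covered by pieces has measure at most $e_n=(nK+1)2^{-n}$.

If $A$ is a union of cells, let $Q_{\mathcal H}(A)$ be $h$ times the number of pieces in $A$. Then

$$(P(A)-e_n)/K\le Q_{\mathcal H}(A)\le KP(A).$$

For other events put $Q_{\mathcal H}(A)=0$. Order the partitions by refinement. Along this net $e_n\to0$, and every event is eventually a union of cells.

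By Tychonoff's theorem, a subnet of $(Q_{\mathcal H})$ converges at every event. The limit $Q_0$ is finitely additive and satisfies $P/K\le Q_0\le KP$. It is therefore countably additive and atomless. Put $Q=Q_0/Q_0(\Omega)$.

Let $A,B$ be disjoint with $Q(A)=Q(B)>0$, and take $\mathcal H$ far along the subnet. Let $j$ be the smaller of the numbers of pieces in $A$ and in $B$. Let $A'\subseteq A$ and $B'\subseteq B$ be unions of $j$ pieces each. Both $P(A\setminus A')$ and $P(B\setminus B')$ are at most $e_n+K|Q_{\mathcal H}(A)-Q_{\mathcal H}(B)|$, which tends to $0$.

Every piece is exchangeable with $R$, and the transpositions with $R$ generate all permutations of $R$ and the pieces. So, given $A'\cup B'\cup R$, the act with outcomes $(x,y,0)$ on $(A',B',R)$ has the same value as the act with outcomes $(y,x,0)$. By eq. 5, used once to remove $R$ and once to restore the rest of $A\cup B$, these two values tend to $v_{A\cup B}(xAy)$ and $v_{A\cup B}(yAx)$. ∎

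**Proof:** (theorem) Take $Q$ from lemma 6.

*Step 1. For fixed $W$, the value $v_W(f)$ depends only on the law of $f$ under $Q(\cdot\mid W)$.*

Let $f$ and $g$ have the same law on $W$, and let $x$ be one of their outcomes. Within $W$, the events $\{f=x,\,g\ne x\}$ and $\{g=x,\,f\ne x\}$ have equal probability. Cut the first into parts whose probabilities match those of the events $\{g=x,\,f=y\}$, $y\ne x$, and swap the outcomes of $f$ on each matched pair. This preserves the value and the law of $f$, and it makes $\{f=x\}=\{g=x\}$. Repeat with the remaining outcomes.

Hence $\Phi_W(p)=v_W(1A0)$, where $Q(A\mid W)=p$, is well defined. It is nondecreasing, with $\Phi_W(0)=0$ and $\Phi_W(1)=1$. It is continuous by eq. 5, because bets on nearby nested events agree outside a small event.

*Step 2. $\Phi_W$ does not depend on $W$.*

Let $W_1,W_2$ be disjoint with equal positive probability. Let $f_i$ be a bet on $W_i$ that is won with conditional probability $p$, and put $x=\Phi_{W_1}(p)$. On $W_1\cup W_2$ the acts

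$$(f_1,f_2),\quad (x,f_2),\quad (f_1,x),\quad (x,x)$$

have the same value, by substitution, step 1 and substitution again. So $\Phi_{W_1}=\Phi_{W_1\cup W_2}$, and likewise $\Phi_{W_2}=\Phi_{W_1\cup W_2}$.

Thus if $W$ is cut into $n$ equal parts, all parts have the same function. By lemma 2(i) this function is $\Phi_W$. If $Q(W)$ is a multiple of $1/n$, then a subevent of $W$ of probability $1/n$ is one of a set of equal parts of $W$, and also of $\Omega$. So $\Phi_W=\Phi_\Omega$. The general case follows from eq. 5. Write $\Phi$ for the common function.

*Step 3. $\Phi$ is strictly increasing.*

Cut $\Omega$ into events of probabilities $\theta$ and $1-\theta$. By substitution, $\Phi(p)=\Phi(p')$ implies

$$\Phi(\theta p+(1-\theta)r)=\Phi(\theta p'+(1-\theta)r)$$

for all $r\in[0,1]$. Suppose $[p,p']$ is a maximal interval of constancy, with $p<p'$. If $p'<1$, take $r=1$ and $\theta$ close to $1$. The left argument then lies in $[p,p']$ and the right one exceeds $p'$, which contradicts maximality. In the same way $p>0$ is impossible. So $\Phi$ is constant on $[0,1]$, which is false.

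Put $u=\Phi^{-1}$. On each level set $\{f=x\}$ in $W$, replace $f$ by a bet that is won with conditional probability $u(x)$. This does not change the value, and it produces a bet that is won with probability $\mathbb E_Q[u(f)\mid W]$. Eq. 4 follows. ∎

The main result combines lemmas 3 to 5 with theorem 2.

**Theorem 3** *Fix an agent in the sense of definition 4, and put $t=t(1/10)$. For every set $M$ of atomless probabilities that she holds, exactly one of the following is true.*

*(E) $\kappa(M)\le9t^8$, and her evaluations have the expected utility form (4), for some $Q$ and $u$ that may depend on $M$.*

*(V) $\overline P(A)>1/t$ for every non-null $A$, and $v_W(f)=\operatorname{med}(\min_Wf,\,a,\,\max_Wf)$ for all non-null $W$ and all $f$.*

**Proof:** If some event is rough, lemmas 4 and 3 give (V). Otherwise lemma 5 and theorem 2 give (E). The cases exclude each other because a finite spread gives $\overline P\le\kappa(M)P$ for $P\in M$, so that non-null events can have arbitrarily small upper probability. ∎

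Call a family $(M_s)_{s\in[0,1]}$ of sets of atomless probabilities on $\Omega$ a *path* if, for every finite partition of $\Omega$, the closed convex hull of the restriction of $M_s$ is continuous in $s$ for the Hausdorff distance.

**Corollary 1** *If an agent holds every set on a path, then all these sets are of the same kind, (E) or (V). In particular, no such path joins a single probability to a set whose views are all vacuous.*

**Proof:** The set of $s$ with $\kappa(M_s)\le K$ is closed, because each instance of (1) concerns one finite partition. The set of $s$ with $\overline P_s(A)\in\{0\}\cup[1/t,1]$ for all $A$ is also closed. These two sets are disjoint, and by theorem 3 they cover the connected interval $[0,1]$. ∎

**Corollary 2** *A set $M$ of atomless probabilities is held by some agent iff one of the following holds.*

*(i) The upper probabilities of non-null events are bounded away from zero.*

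*(ii) $\kappa(M)<\infty$, and there is a probability $Q$, lying between two positive multiples of a member of $M$, such that for disjoint non-null $A,B$ the number $Q(A\mid A\cup B)$ is a function of the view on $\{A,B\}$.*

**Proof:** ($\Rightarrow$) Case (V) gives (i). In case (E), $Q(A\mid A\cup B)=u(b_I(1,0))$, where $I$ is the view.

($\Leftarrow$) Let $\mathcal C$ consist of the vacuous sets and the relabeled views of $M$. Under (i), use eq. 3 on all of $\mathcal C$. No sequence of two-state beliefs in $\mathcal C$ approaches certainty, so all seven properties hold.

Under (ii), use eq. 3 on the vacuous sets and $\mathbb E_Q[f\mid W]$ on the views. This is well defined, since the two-cell restrictions of a view determine the conditional $Q$-probabilities of its cells. The two-state views are bounded away from the vacuous one, so Continuity at ignorance holds. Also $Q(A\mid W)$ is at most a constant times $\overline P(A\mid W)$, which gives Continuity at certainty. The other properties are immediate. ∎

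Many familiar sets fail both conditions. Two different normal distributions form a set with infinite spread and with non-null events of arbitrarily small upper probability. So does $\{P:P\le c\lambda\}$, where $\lambda$ is Lebesgue measure on $[0,1]$ and $c>1$. No agent holds either set, whatever else her class contains.

An agent of kind (E) need not be indifferent to imprecision, because $u$ may depend on it. Call an agent *discriminating* if different two-state beliefs in her class give different functions $b_I$. For a strictly positive probability vector $r$ and $k\ge1$, the *constant odds-ratio* set [18] is

$$O(r,k)=\{p:\ p_ir_j\le k\,p_jr_i\ \text{ for all }i,j\}.$$

**Corollary 3** *If a discriminating agent holds $M$, then either all views of $M$ are vacuous, or there are $Q$ and $k\le3t^4$ such that every view $M[W,\mathcal H]$ equals $O\big((Q(C\mid W))_{C\in\mathcal H},k\big)$. Conversely, for each finite $k_0$, some discriminating agent has all sets $O(r,k)$ with $k\le k_0$ in her class.*

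**Proof:** In case (V), every two-state view $I$ has $b_I=\gamma=b_{[0,1]}$, so $I=[0,1]$. Every cell of every view then has upper probability one, and the view is vacuous.

In case (E), $b_I$ is determined by $Q(A)/Q(B)$. Hence $\rho(A,B)=\psi(Q(A)/Q(B))$ for a nondecreasing function $\psi$ on $(0,\infty)$.

Cutting $A$ into $n$ $Q$-equal parts shows that $\psi(nz)\le n\psi(z)$. If $B$ is cut into $n$ $Q$-equal parts, every $P'\in M$ gives one of them mass at most $P'(B)/n$, so $\psi(nz)\ge n\psi(z)$. Therefore $\psi(z)=kz$ for a constant $k$. Moreover $k^2=\rho(A,B)\rho(B,A)\in[1,K]$.

Each view is thus contained in the corresponding $O(r,k)$. On two or more states, $O(r,k)$ is the convex hull of the normalized vectors $r\,(k1_A+1_{A^c})$, with $A$ a nonempty proper subset. Such a vector is the only point of $O(r,k)$ at which the odds of $A$ reach $k\,r(A)/r(A^c)$. The view is closed and reaches these odds, so it contains the vector.

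For the converse, use eq. 3 on the vacuous sets and put

$$\mathcal E(O(r,k),f)=\Big(\sum_ir_if_i^{1/k}\Big)^k,\qquad 1\le k\le k_0 .$$

On two or more states the set determines $r$ and $k$. Restriction and conditioning preserve $k$ and act on $r$ in the usual way, so eq. 2 holds. Since $k\le k_0$, the two-state sets stay away from the vacuous one, and Continuity at certainty holds.

The values $b_I(1,0)=r_1^k$ and $b_I(0,1)=r_2^k$ determine $k$ and $r$, because $r_1+r_2=1$. Also $b_I$ is strictly increasing in each argument and $\gamma$ is not. So the agent is discriminating. ∎

For atomless $Q$, the set of all $P$ with $P(A)Q(B)\le kP(B)Q(A)$ for all $A,B$ has these views and has spread $k^2$. So the bound in theorem 3 cannot be made independent of the agent.

## 5 DYNAMIC CONSISTENCY UNDER DEMPSTER'S RULE

I now change the conditioning rule to $Pl_A(B)=Pl(A\cap B)/Pl(A)$. A plausibility function is identified with its core, the credal set of the probabilities that it dominates. Dempster's rule then conditions only those members that make the observed event most probable [11].

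Let $\mathcal L$ be the class of functions on finite frames of the form

$$Pl(A)=\|\pi1_A\|_q,\qquad 1\le q\le\infty,\quad \pi\ge0,\quad \|\pi\|_q=1 .$$

These are known as decomposable measures for the Yager conorms (see [4]). They are plausibility functions of belief functions. Indeed, for $1<q<\infty$ the function $z^{1/q}$ is a mixture of the functions $1-e^{-cz}$, which are hitting probabilities of Poisson random sets.

The class contains the probabilities ($q=1$), the possibility measures ($q=\infty$) and the vacuous beliefs. Restriction replaces $\pi$ by $(\|\pi1_C\|_q)_{C\in\mathcal H}$, and Dempster's rule replaces it by $\pi1_A/Pl(A)$. Neither changes $q$. In this section I allow states with $\pi=0$, and eq. 2 refers to partitions whose cells have positive plausibility.

**Theorem 4** *For every $a\in[0,1]$ there is a ce operator on $\mathcal L$ that has the seven properties of section 3, with Dempster's rule in eq. 2. It is jointly continuous in $Pl$ and $f$ on every finite frame. It equals expected value on probabilities, and it values the bet $1A0$ at $a\,Pl(A)+(1-a)\,Bel(A)$, where $Bel(A)=1-Pl(A^c)$.*

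**Proof:** Let $0<a<1$ and put $\beta(s,s')=as+(1-a)(1-s')$. Along the arc $S_q=\{(s,s')\ge0:\|(s,s')\|_q=1\}$, from $(0,1)$ to $(1,0)$, the first coordinate never falls and the second never rises. So $\beta$ maps $S_q$ bijectively onto $[0,1]$.

Write the inverse as $x\mapsto(g_q(x),h_q(x))$. Then $g_q$ is nondecreasing and $h_q$ is nonincreasing. Both are jointly continuous in $(q,x)\in[1,\infty]\times[0,1]$, because a continuous bijection between compact metric spaces has a continuous inverse. Define

$$\mathcal E(Pl,f)=\beta\big(\|\pi\,g_q(f)\|_q,\ \|\pi\,h_q(f)\|_q\big).\tag{6}$$

The function $Pl$ determines $\pi$. It also determines $q$, unless $\pi$ is a point mass, and in that case eq. 6 gives the outcome at that point for every $q$. So $\mathcal E$ is well defined.

The pair of norms in eq. 6 has $q$-norm $\|\pi\|_q=1$, so it lies on $S_q$. Therefore

$$g_q(\mathcal E(Pl,f))=\|\pi\,g_q(f)\|_q,\qquad h_q(\mathcal E(Pl,f))=\|\pi\,h_q(f)\|_q .$$

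Eq. 2 follows, because a $q$-norm is the $q$-norm of the $q$-norms over the cells of a partition. Symmetry, Unanimity, Monotonicity and the value of bets are immediate.

Both $Pl$ and the right side of eq. 6 are continuous in $(q,\pi,f)$, which ranges over a compact set. Hence $\mathcal E$ is jointly continuous in $(Pl,f)$.

For $q=1$ we have $g_1(x)=x$ and $h_1(x)=1-x$, which gives expected value. For $q=\infty$ we have $g_\infty(x)=\min(x/a,1)$ and $h_\infty(x)=\min(\frac{1-x}{1-a},1)$. With $\pi\equiv1$, eq. 6 becomes $\min(\max f,a)+\max(\min f-a,0)$, which is eq. 3.

For $a=1$ use $\|\pi f\|_q$, and for $a=0$ use $1-\|\pi(1-f)\|_q$. The same checks apply. ∎

To compare the two rules on the same beliefs, put

$$M_q=\{P\ll\lambda:\ P(A)\le\lambda(A)^{1/q}\text{ for all non-null }A\},\qquad1\le q\le\infty .$$

Then $M_1=\{\lambda\}$, and all views of $M_\infty$ are vacuous.

The restriction of $M_q$ to a partition is the core of the member of $\mathcal L$ with $\pi(C)=\lambda(C)^{1/q}$. One inclusion is clear. For the other, spread a point $p$ of the core uniformly within the cells. If an event takes the fraction $\theta_C$ of each cell, then

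$$\Big(\sum_C\lambda(C)\theta_C\Big)^{1/q}-\sum_Cp_C\theta_C$$

is concave in $\theta$ and nonnegative at the vertices of the cube, so it is nonnegative everywhere. The case $q=\infty$ is trivial.

The core of a plausibility function is the convex hull of its marginal vectors [17], so these cores vary continuously with $q$. Thus $(M_q)$, parametrized by $1/q$, is a path from probability to vacuous belief, and the operator of theorem 4 evaluates all its finite restrictions and their Dempster conditionals.

For $1<q<\infty$, however, $\overline P(A)=\lambda(A)^{1/q}$ can be arbitrarily small, and $\overline P(A)/\lambda(A)$ is unbounded. By corollary 2, no agent who uses Bayes' rule holds any of these intermediate sets.

## 6 DISCUSSION

It has long been known that dynamic consistency for all events pushes a decision maker toward probability. Epstein and Le Breton [5] show this in Savage's framework. Kupper and Schachermayer [13] obtain expected utility certainty equivalents from time consistency, law invariance, strict monotonicity and continuity. Berton, Doldi and Maggis [2] remove law invariance, keep strict monotonicity and pointwise continuity, and obtain state-dependent utility. Beiglböck, Pesenti and Sylvestre [1] show that two periods already force a relevant, law-invariant, time-consistent risk measure into the entropic family, which has the essential supremum as its end point.

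These results are the closest relatives of theorem 2, whose last steps are a version of the von Neumann–Morgenstern argument. They do not answer the present question. Strict monotonicity excludes the median rule, and law invariance supplies a probability in advance. Theorem 3 assumes neither. It also draws a conclusion about the *belief*, namely a bound on its spread that is uniform over all sets of kind (E) held by the agent. This bound creates the gap, and I do not know of an earlier result of this kind.

The mechanism is related to dilation, the widening of probability intervals under conditioning, which was studied by Seidenfeld and Wasserman [16]. Their work and that of Wasserman [19] single out constant odds-ratio sets by immunity to dilation and by invariance under updating and marginalization. Corollary 3 reaches the same sets from properties of decisions, with no symmetry assumed for the set.

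Giang [8] examines the sequential consistency of particular decision models for belief functions. Giang and Shenoy [10] combine probabilistic and possibilistic utility on partially consonant belief functions. In theorem 4, the case $q=\infty$ is their binary utility [9], and the value of a bet is Jaffray's form of the Hurwicz criterion [12]. The role of that theorem here is to show that the gap is caused by the conditioning rule.

Both continuity properties are needed for the bound in theorem 3. Without Continuity at certainty, eq. 3 can be used for every credal set. Without Continuity at ignorance, $\sum_ir_if_i$ can be used for all sets $O(r,k)$, however large $k$ is.

Some richness of the beliefs is needed as well. On the class of two-state beliefs and vacuous beliefs, the median of the lower expectation, $a$ and the upper expectation has all seven properties and passes continuously from probability to ignorance. It also matters that eq. 2 is required for every partition. For one fixed order of observation, rectangular sets give consistent models [6].

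Three questions remain open. I do not claim that the exponent in $9t^8$ is the best possible. I have no explicit list of the sets that satisfy condition (ii) of corollary 2. Finally, I do not know whether a path exists for rules between the two studied here, such as conditioning only those measures whose likelihood is within a fixed factor of the maximum.

## 7 CONCLUSION

Giang's rule describes a sequentially consistent agent at vacuous belief. I have asked whether she can arrive there gradually, under the seven properties of section 3 and with beliefs given by sets of atomless measures. With Bayes' rule she cannot. Either she maximizes expected utility and her imprecision stays below a fixed bound, or she already behaves as if she knew nothing beyond what is possible. With Dempster's rule she can, along a path that begins at expected value and ends at the median rule.
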